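# Metered Loop Flow and the Limits of Decomposition in Multi-Region DC Optimal Power Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how much central coordination is needed to maximize social welfare in a multi-region electricity network under the DC approximation. Accuracy is measured by an additive welfare loss and a mean-square line overload. We first give a pricing mechanism without an operator, in which neighbors trade over their tie line and pay a toll that accumulates the loop flow metered on it. When the regions follow its rules, the normalized error after $T$ rounds is at most $9/T$ on every network. We then consider deterministic schemes without meters, which use $r$ rounds of messages between neighbors and $b$ bits announced by an operator. For every network of bounded degree and bounded admittance ratio, we characterize the achievable pairs $(r,b)$ by the singular values of the long-range blocks of the transfer matrix, up to logarithmic factors and a polynomial change of accuracy. Finally, on a square grid of $n$ regions with identical lines and quadratic costs, a small fixed error requires $(r+1)^2(b+1)=\Omega(n)$, even with randomization and an operator who knows all the data. With exact meters, $O(\log^4 n)$ rounds suffice on this grid, and no line is ever overloaded.

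## I. INTRODUCTION

Power contracted between two regions does not stay on the line that joins them. The resulting *loop flow* is the classical objection to organizing transmission through bilateral contracts [2], [3]. The usual remedies rely on a central party that sets nodal prices or publishes loading factors [2], [4], [5]. Chasparis, Rantzer and Jörnsten [1] ask whether a distributed and dynamic pricing scheme can lead regions that control their own exchanges to the social optimum. They give conditions under which the equilibria of the resulting game are optimal, provided that the operator posts the Kuhn–Tucker prices of the centralized problem. Finding those prices remains a central task.

This paper asks how much of that task is indispensable. We show that the answer depends on whether the regions read their tie-line meters while they negotiate.

a) *With meters, no operator is needed.* Bilateral contracts, corrected by a toll on accumulated loop flow, reach accuracy $\epsilon$ in $O(1/\epsilon)$ rounds, whatever the size, topology and admittances of the network (Theorem 4.1). Here accuracy means additive welfare loss and mean-square overload. With exact meters and public limits, a variant respects every limit at all times, at a speed that depends on a norm of the transfer matrix (Theorem 4.2).

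b) *Without meters, the operator's role is governed by a spectral quantity of the network*, which we call the loop rank (Theorem 5.1). The bounds match up to logarithmic factors and a polynomial change of accuracy. The lower bound concerns deterministic schemes and networks of bounded degree and admittance ratio, with line limits treated as local data.

c) *On square grids the gap is large.* Any algorithm that only passes messages between neighbors needs $\Omega(\sqrt n)$ rounds to reach a small fixed error. Reducing this substantially, to $r$ rounds, takes $\Omega(n/r^2)$ bits even from an operator who knows everything (Theorem 6.1).

Decomposition methods for multi-region optimal power flow have a long history, e.g., [6], [7]. Shin, Anitescu and Zavala [8] obtain size-independent decay of sensitivity when the optimality system is uniformly well conditioned. Theorem 6.1 shows that no comparable locality holds in general, even with identical lines and strongly concave utilities. Ravi [9] bounds the number of hops needed to *predict flows* from given injections by the distant entries of the transfer matrix. In our setting, regions only have to *choose a good dispatch*, and an operator may assist them. Measurement feedback is also well established in power system optimization [10], [11], including model-free methods with a central broadcast [12]. We are not aware of an earlier feedback scheme for this problem with a network-independent rate, or of a separation between feedback and all message-passing schemes.

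Several of our tools are borrowed. As an iteration, the mechanism is a preconditioned primal-dual method [13] with a subspace multiplier as in [14]. Its distinctive feature is that the grid performs the projection. Theorem 4.2 combines Frank–Wolfe steps with a soft maximum and a flow projection, in the spirit of [15]. Lemma 5.1 is related to the approximation of quasi-local operators [16]. The counting argument in Section V-D is the fooling-set method [17], applied to price mechanisms in [18].

Sections II–III fix the terminology and the problem. Section IV analyzes pricing with meters. Section V characterizes what is possible without them, Section VI treats square grids, and Section VII concludes.

## II. TERMINOLOGY

### A. Network and flows

A network is a connected simple graph with $n\ge2$ regions and $m$ arbitrarily oriented lines. Line $e$ has admittance $y_e>0$, and $Y\triangleq\mathrm{diag}\{y_e\}$. For a flow $q\in\mathbb R^m$, the net import of region $i$ is $(Bq)_i$, where $B$ is the incidence matrix. Let $L\triangleq BYB^\top$. Flows carry the inner product
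$$\langle q,q'\rangle\triangleq\sum_e q_eq'_e/y_e,$$
with norm $\|\cdot\|$. Operator norms and singular values refer to this inner product.

The *physical flows* are $\mathcal P\triangleq\{YB^\top\phi:\phi\in\mathbb R^n\}$, where $\phi$ is the vector of phase angles. Their orthogonal complement is the space $\ker B$ of *loop flows*. The corresponding orthogonal projections are the *transfer matrix* $\Pi\triangleq YB^\top L^+B$ and $Q\triangleq I-\Pi$. If the regions contract the flows $q$ and adjust their net imports to $Bq$, the lines actually carry $\Pi q$.

Absolute values and inequalities of vectors are componentwise, and $1_A$ denotes restriction to $A$. For a set $J$ of regions, $\mathcal L(J)$ and $\partial J$ are the lines with two ends and with one end in $J$, respectively. Distance is counted in hops. The distance between lines is that between their nearest ends.

### B. Coordination schemes

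We consider three operations.

- In a *message round*, each region sends arbitrary messages to its neighbors.
- In a *poll* of length $l$, each region submits an integer, and the operator announces the sum modulo $2^l$. Broadcasting $l$ bits from one region is a special case.
- A *metered round* is a message round after which the two ends of each line compute a common contract $q_e$. The regions dispatch $Bq$, and both ends read $(\Pi q)_e$.

**Definition 2.1 (Schemes):** An *$(r,b)$-scheme* is a deterministic procedure made of $r$ message rounds and polls of total length $b$, in a fixed order. A *metered scheme* is a deterministic procedure made of metered rounds. In either case, each region $i$ finally selects a net import $x_i$.

The graph and the admittances are public, and local computation is unrestricted. In an $(r,b)$-scheme, once the announcements are fixed, the behavior of a region depends only on the data within distance $r$.

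## III. SOCIAL WELFARE OPTIMIZATION

### A. The DC problem

Line $e$ has a limit $t_e>0$. Let $c_i\triangleq\sum_{e\ni i}t_e$. Region $i$ values a net import $x\in[-c_i,c_i]$ by a concave function $U_i(x)$ with Lipschitz constant $\Lambda_i>0$. We extend $U_i$ to $\mathbb R$ preserving both properties. The problem is
$$\text{(SW-DC)}:\quad W^*\triangleq\max\{W(Bp):p\in\mathcal P,\ |p|\le t\},\qquad W(x)\triangleq\sum_iU_i(x_i).$$
This is the problem of [1] with symmetric limits and unrestricted phase angles. The function $U_i$ is the utility of consumption less the cost of production, optimized within the region. Prices are measured from a common reference price, which has no effect because net imports sum to zero.

The *data* of region $i$ are $U_i$, $\Lambda_i$ and the limits of its own lines. We consider all instances that satisfy
$$\sum_i\Lambda_ic_i\le S,\qquad\|t\|^2\le E,$$
for two public numbers $S$ and $E$. These only fix the units of money and power.

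### B. Objective

**Definition 3.1 ($\epsilon$-solution):** A vector $x$ with $|x_i|\le c_i$ is an *$\epsilon$-solution* if $W(x)\ge W^*-\epsilon S$ and there is a *witness* $p\in\mathcal P$ such that
$$\sum_i\Lambda_i|x_i-(Bp)_i|\le\epsilon S,\qquad\|(|p|-t)_+\|^2\le\epsilon E.$$

For identical lines and equal $\Lambda_i$, this bounds the welfare loss per line, the imbalance per line and the mean-square relative overload. All our schemes have zero imbalance. Allowing some only strengthens the lower bounds.

**Problem 3.1:** On a given network, how many rounds and how many announced bits are needed to reach an $\epsilon$-solution of every instance?

## IV. PRICING BY METERED LOOP FLOW

### A. The mechanism

Let $\rho\triangleq S/E$ and $\sigma_i\triangleq\Lambda_i/c_i$. For a line $e$ from $i$ to $j$, let
$$D'_e\triangleq(\Lambda_i+\Lambda_j)/t_e,\qquad D_e\triangleq D'_e+\rho/y_e.$$
Start from $q^0=z^0=0$ and $\lambda^0=\lambda^{-1}=0$. Round $k\ge1$ has three steps.

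**(M1) Trade.** Region $i$ quotes $\pi_i^k=2\lambda_i^{k-1}-\lambda_i^{k-2}$ to its neighbors. The contract $q_e^k$ is the projection onto $[-t_e,t_e]$ of
$$q_e^{k-1}+\big(\pi_j^k-\pi_i^k-z_e^{k-1}/y_e\big)/D_e.$$

**(M2) Meter.** The regions dispatch $Bq^k$. The ends of each line observe the loop flow $u_e^k=q_e^k-(\Pi q^k)_e$ and set
$$z_e^k=\rho\Big(u_e^k+\sum_{l\le k}u_e^l\Big).$$

**(M3) Price.** Region $i$ computes
$$x_i^k=\arg\max_x\Big\{U_i(x)-\lambda_i^{k-1}x-\tfrac{\sigma_i}{2}\big(x-(Bq^k)_i\big)^2\Big\}$$
and sets $\lambda_i^k=\lambda_i^{k-1}+\sigma_i\big(x_i^k-(Bq^k)_i\big)$.

Thus a contract follows the price spread net of the toll $z_e/y_e$. Apart from the common gain $\rho$, a region needs no knowledge of the network beyond its own lines.

### B. Convergence

**Theorem 4.1 (Network-independent convergence):** On every network, the average contract $\bar q$ over the first $T$ rounds satisfies
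$$W(B\bar q)\ge W^*-\frac{7S}{2T},\qquad\|Q\bar q\|^2\le\frac{9E}{T}.$$
Hence $B\bar q$ is a $(9/T)$-solution. This remains true if the readings of each round, shared by the two ends of each line, have an error of norm at most $T^{-2}\sqrt E$.

In other words, neither the number of rounds nor the relative precision of the meters depends on the network. With exact meters, every limit point of $\bar q$ as $T\to\infty$ solves (SW-DC).

*Proof:* Let $p^*$ solve (SW-DC). For positive weights $D$, write $\|v\|_D^2=\sum D_ev_e^2$, and likewise for weights on regions. Suppose first that the meters are exact. The optimality condition of the projection in (M1) gives
$$\pi^k\cdot B(p^*-q^k)-\langle z^{k-1},p^*-q^k\rangle\le\tfrac12\big(\|p^*-q^{k-1}\|_D^2-\|p^*-q^k\|_D^2-\|q^k-q^{k-1}\|_D^2\big).\tag{1}$$

Consider the toll term. Put $s^k=\sum_{l\le k}u^l$ and $u^0=0$. Since $z^{k-1}=\rho(s^{k-1}+u^{k-1})$ is a loop flow,
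$$-\langle z^{k-1},p^*-q^k\rangle=\langle z^{k-1},u^k\rangle\ge\tfrac\rho2\big(\|s^k\|^2-\|s^{k-1}\|^2-\|q^k-q^{k-1}\|^2\big).\tag{2}$$
Here we used $2\langle u^{k-1},u^k\rangle\ge\|u^k\|^2-\|u^k-u^{k-1}\|^2$ and $\|Q\|\le1$.

For the price term, put $d^k=\lambda^k-\lambda^{k-1}$, so that $\pi^k=\lambda^k-(d^k-d^{k-1})$. By (M3), $\lambda^k$ is a supergradient of $W$ at $x^k$. Therefore
$$\lambda^k\cdot B(p^*-q^k)\ge W^*-W(x^k)+\tfrac12\big(\|\lambda^k\|_{1/\sigma}^2-\|\lambda^{k-1}\|_{1/\sigma}^2+\|d^k\|_{1/\sigma}^2\big).\tag{3}$$
The Cauchy–Schwarz inequality gives $(Bv)_i^2\le c_i\sum_{e\ni i}v_e^2/t_e$, so $\|Bv\|_\sigma\le\|v\|_{D'}$. Summation by parts then yields
$$\begin{aligned}\sum_{k=1}^T(d^k-d^{k-1})\cdot B(p^*-q^k)&=d^T\cdot B(p^*-q^T)+\sum_{k=2}^Td^{k-1}\cdot B(q^k-q^{k-1})\\&\le\tfrac12\|p^*-q^T\|_{D'}^2+\tfrac12\sum_{k=1}^T\big(\|d^k\|_{1/\sigma}^2+\|q^k-q^{k-1}\|_{D'}^2\big).\end{aligned}\tag{4}$$

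With meter errors, let $u^k=Qq^k$ still denote the true loop flow. The vector $z^{k-1}$ used in round $k$ is then perturbed by at most $\rho kT^{-2}\sqrt E$ in norm. Since $\|p^*-q^k\|\le2\sqrt E$, the perturbations add at most $\sum_k2kS/T^2\le2S$ to the sum of (1). Combining (1)–(4) with $\|p^*\|_D^2\le2S$, we obtain
$$\sum_{k=1}^T\big(W^*-W(x^k)\big)+\tfrac12\|\lambda^T\|_{1/\sigma}^2+\tfrac\rho2\|s^T\|^2\le3S.$$

Now $s^T=TQ\bar q$, and the average $\bar x$ of the $x^k$ satisfies $\bar x_i-(B\bar q)_i=\lambda_i^T/(\sigma_iT)$. Since $\sum_i\Lambda_i^2/\sigma_i\le S$,
$$W(B\bar q)\ge W(\bar x)-\big(S+\|\lambda^T\|_{1/\sigma}^2\big)/(2T).$$
By concavity,
$$W^*-W(B\bar q)+\frac{\rho T}{2}\|Q\bar q\|^2\le\frac{7S}{2T}.$$
This gives the first bound. The second follows from $W(B\bar q)\le W(0)+S\le W^*+S$. Finally, $|\bar q|\le t$, so $\Pi\bar q$ is a witness. ■

The order $1/T$ cannot be improved.

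**Proposition 4.1:** For every $T$, there is a network on which no metered scheme with $T$ rounds guarantees an $\epsilon$-solution with $\epsilon<1/(4T+2)$.

*Proof:* Take a path of $2T+2$ regions with $y=t=1$, $\Lambda_i=1$ and $S=4T+2$. The inner regions have utility $-|x|$. The end regions have utilities $\theta x$ and $\theta'x$, with $\theta,\theta'\in\{\pm1\}$.

Since $Q=0$, the meters reveal nothing, so no region learns of both signs. The achieved welfare is thus a function of $\theta$ plus a function of $\theta'$. Consequently, its sum over the two cases $\theta=\theta'$ equals its sum over the two cases $\theta\ne\theta'$. In the former cases, $W(x)\le\theta\sum_ix_i\le\epsilon S$ by the imbalance bound. In the latter, $W(x)\ge2-\epsilon S$. Hence $\epsilon S\ge1$. ■

### C. Respecting the limits at all times

The mechanism above may overload individual lines during the transient. This can be avoided at the cost of more rounds.

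**Theorem 4.2 (Safe convergence):** Suppose that the meters are exact and the limits are public. Let $\alpha\ge1$ be such that $|q|\le t$ implies $|Qq|\le\alpha t$, and let $0<\epsilon\le1/4$. Then a metered scheme with $O\big(\alpha^2\epsilon^{-3}\log^2(8m)\log(1/\epsilon)\big)$ rounds reaches welfare at least $W^*-6\epsilon S$, and its physical flows never exceed the limits.

*Proof:* Let $\tilde U_i(x)$ be the mean of $U_i$ over $[x-\epsilon c_i,x+\epsilon c_i]$, and let $\tilde W=\sum_i\tilde U_i$. Then $|\tilde W-W|\le\epsilon S$, and $\tilde U_i'$ has Lipschitz constant $\Lambda_i/(\epsilon c_i)$. With $\kappa=\ln(8m)/\epsilon$, define the convex function
$$\Phi(q)=-\tilde W(Bq)+\frac Sm\sum_e\cosh\big(\kappa(Qq)_e/t_e\big)$$
on the box $|q|\le(1-2\epsilon)t$. Put $G(q)=\Phi(q)-\Phi((1-2\epsilon)p^*)$, so that $G(0)\le S$. Whenever $G(q)\le S$, the hyperbolic cosines sum to at most $4m$. This implies $|Qq|\le\epsilon t$ and $|\Pi q|\le(1-\epsilon)t$.

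Starting from $q=0$, repeat the step $q^+=q+\theta(v-q)$, where
$$\theta=\epsilon/(24\kappa^2\alpha^2),\qquad v_e=-(1-2\epsilon)t_e\,\mathrm{sign}\big(\partial_e\Phi(q)\big).$$
During a step, the argument of each hyperbolic cosine moves by at most $2\kappa\alpha\theta\le1$. If $G(q)\le S$, the curvature of $\Phi$ in the direction $v-q$ is therefore at most
$$4S/\epsilon+16\exp(1)\kappa^2\alpha^2S\le48\kappa^2\alpha^2S$$
along the step. By convexity, $\nabla\Phi(q)\cdot(v-q)\le-G(q)$. Hence
$$G(q^+)\le(1-\theta)G(q)+\theta\epsilon S.$$
So $G\le S$ throughout, and $G\le2\epsilon S$ after $\lceil\theta^{-1}\ln(1/\epsilon)\rceil$ steps. Smoothing and scaling $p^*$ cost at most $2\epsilon S$ each, which gives the welfare bound.

It remains to measure the gradient. We have $\nabla\Phi=-B^\top\nabla\tilde W+Y^{-1}QYw$, where
$$w_e=\frac{S\kappa}{mt_e}\sinh\big(\kappa(Qq)_e/t_e\big),\qquad|w_e|\le4S\kappa/t_e.$$
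One metered round at $q$ gives $w$. A second at $q+\varsigma Yw$ gives $QYw$ by subtraction. Choose the public constant $\varsigma>0$ so that $4\varsigma S\kappa y_e/t_e\le\epsilon t_e/(1+\alpha)$ for all $e$. The second round then changes the physical flow by at most $\epsilon t$, so it also respects the limits. ■

## V. DECOMPOSITION WITHOUT METERS

### A. Loop rank vs central information

**Definition 5.1 (Loop rank):** For $R\ge1$ and $0<\eta<1$, the *loop rank* $\nu(R,\eta)$ is the largest number of singular values above $\eta$ of a block $1_A\Pi1_{A'}$, where $A$ and $A'$ are sets of lines at distance at least $R$.

It counts the independent ways in which contracts can cause substantial flows far away.

**Assumption 5.1 (Bounded geometry):** We have $y_e\ge1$ for every line and $\sum_{e\ni i}y_e\le\Delta$ for every region.

Below, $C$ denotes positive constants that depend only on $\Delta$ and may change from line to line.

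**Theorem 5.1:** The following hold.

1. On every network, for all $R\ge1$ and $0<\epsilon<1$, some $(r,b)$-scheme returns an $\epsilon$-solution of every instance, with
$$r=O(\epsilon^{-5}R\log n),\qquad b=O\big(\epsilon^{-3}\,\nu(R,\epsilon^2/800)\log(n/\epsilon)\big).$$
2. There are $C_1,C_2$, depending only on $\Delta$, with the following property. On every network satisfying Assumption 5.1, and for $0<\eta<1$, any $(r,b)$-scheme that returns an $(\eta^8/C_1)$-solution of every instance has
$$b\ge\tfrac1{23}\,\nu\big(C_2\eta^{-8}(r+1)\log n,\ \eta\big).$$

In other words, the operator must supply roughly one number for each mode of loop flow that reaches beyond the communication range, and this much is enough. Before the proof, we record how to estimate the loop rank.

**Proposition 5.1:** We always have $\nu(R,\eta)\le m-n+1$. Under Assumption 5.1, and for integer $R$, $\nu(R,\eta)$ is also at most the number of eigenvalues of $L$ in $(0,a]$, where $a=2\Delta R^{-2}\ln^2(2/\eta)$.

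*Proof:* The first bound holds because $1_A\Pi1_{A'}=-1_AQ1_{A'}$.

For the second, the spectrum of $L$ lies in $[0,2\Delta]$, and we may assume $a<2\Delta$. A rescaled Chebyshev polynomial $\chi$ of degree $R$ satisfies $\chi(0)=1$ and $|\chi|\le2\exp(-R\sqrt{a/(2\Delta)})=\eta$ on $[a,2\Delta]$. The matrix $YB^\top L^+(I-\chi(L))B$ vanishes between lines at distance at least $R$. Its difference from $\Pi$ is self-adjoint. The nonzero eigenvalues of this difference are values of $\chi$ at positive eigenvalues of $L$. Passing to a block does not increase singular values. ■

Thus the loop rank is zero on trees and at most one on rings. If the algebraic connectivity is bounded below, it vanishes beyond $R=O(\log(2/\eta))$.

### B. Sufficiency

**Lemma 5.1 (Local plus low rank):** We can write $\Pi=P+G+H$, where $P$ vanishes between lines farther apart than some $R'=O(R\eta^{-2}\log n)$, and
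$$\mathrm{rank}\,G\le4\nu(R,\eta)/\eta,\qquad\|G\|\le4,\qquad\|H\|\le7\eta.$$

*Proof:* We use the random partition of [19]. Draw a radius uniformly from $[R'/4,R'/2]$, and order the regions at random as centers. Assign each region to the first center within that radius.

Fix a ball of radius $R+1$. It is split only if the first center to reach it fails to cover it. For the $j$th closest center, this requires the radius to fall in an interval of length at most $2(R+1)$, and that center to precede the $j-1$ closer ones. The ball is therefore split with probability at most $\sum_j8(R+1)/(jR')$, which is at most $\eta^2$ for a suitable $R'$.

Let $F_j$ consist of the lines whose $R$-neighborhood lies in cluster $j$, and let $F=\bigcup_jF_j$. Each line misses $F$ with probability at most $\eta^2$. Thus $\mathbb E\|v-1_Fv\|\le\eta\|v\|$ for all $v$, and $\|\Pi-\mathbb E[1_F\Pi1_F]\|\le2\eta$. Put $P=\mathbb E\sum_j1_{F_j}\Pi1_{F_j}$. If $A$ is the union of a uniformly random subfamily of the $F_j$, then
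$$\mathbb E[1_F\Pi1_F]-P=4\,\mathbb E[1_A\Pi1_{F\setminus A}].$$

The sets $A$ and $F\setminus A$ are at distance at least $R$. Each block on the right is thus a contraction of rank at most $\nu(R,\eta)$ plus a matrix of norm at most $\eta$. The right-hand side is therefore within $4\eta$ of a matrix of norm at most $4$ and trace norm at most $4\nu(R,\eta)$. Discard the singular values of this matrix that are at most $\eta$, and call the result $G$. ■

*Proof of Theorem 5.1(1):* Take $T=\lceil9/\epsilon\rceil$ and $\eta=\epsilon^2/800$. Run (M1)–(M3), replacing each meter reading by an estimate of $(P+G)q$.

The term $Pq$ takes $O(R')$ message rounds. The term $Gq$ requires the inner products of $q$ with the right singular vectors of $G$. Each is a sum of regional contributions and has modulus at most $\sqrt E$. Round the contributions to multiples of $\eta\sqrt E/(4mn)$. One poll of length $O(\log(n/\eta))$ then delivers each sum, and the resulting error in $Gq$ is at most $\eta\sqrt E$.

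The total error is at most $8\eta\sqrt E\le T^{-2}\sqrt E$, so Theorem 4.1 applies. Multiplying the cost of one round by $T$ gives the bounds on $r$ and $b$. ■

### C. Rigid patterns

The lower bounds use the utilities
$$U_i(x)=-\tfrac12(x-a_i)^2,\qquad|a_i|\le c_i,\qquad\Lambda_i=2c_i.\tag{5}$$
Up to constants and the reference price, these arise from quadratic costs and consumption utilities as in [1]. We call $a_i$ the *target* of region $i$. Since $\sum_ic_i^2\le2\Delta\|t\|^2$, we may take $S=4\Delta E$.

The idea is that local trades which saturate the lines can force the phase angles to drift over long distances. Distant areas may then demand drifts that do not add up to zero around a loop.

**Definition 5.2 (Pattern):** A *pattern* with *drift* $h$ is a flow $p^\circ=YB^\top\xi+h$ with $h\in\mathcal P$, $|h|\le|p^\circ|/2$ and $|\xi_i|\le3\sum_{e\ni i}|p^\circ_e|$ for all $i$.

**Lemma 5.2 (Rigidity):** Under Assumption 5.1, let $p^\circ$ be a pattern with drift $h$, and let $J$ be a set of regions. Suppose that $t=|p^\circ|$ on $\mathcal L(J)$ and $t\ge|p^\circ|$ on $\partial J$. Let $M\ge\|1_{\mathcal L(J)}t\|^2$ and $0<\delta\le1$. Suppose that $x$ and a flow $p$ are such that each of
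$$\|1_{\partial J}t\|^2,\quad\sum_{i\in J}\big(x_i-(Bp^\circ)_i\big)^2,\quad\sum_{i\in J}c_i|x_i-(Bp)_i|,\quad\|1_{\mathcal L(J)\cup\partial J}(|p|-t)_+\|^2$$
is at most $\delta M$. Then every loop flow $z$ with $\|z\|^2\le M$ and $|z|\le t$ on $\partial J$ satisfies
$$|\langle z,1_{\mathcal L(J)}(p-h)\rangle|\le C\delta^{1/4}M.$$

*Proof:* Put $g=YB^\top(1_J\xi)$, which is supported on $\mathcal L(J)\cup\partial J$. On $J$ we have $|\xi_i|\le3c_i$, and $\sum_{i\in J}c_i^2\le4\Delta M$. Hence $\|g\|^2\le CM$ and
$$\langle g,p^\circ-p\rangle=\sum_{i\in J}\xi_i(Bp^\circ-Bp)_i\le C\sqrt\delta M.$$
Let $\hat p$ be $p$ clipped to the limits. Replacing $p$ by $\hat p$ and then dropping the lines of $\partial J$ each change the left-hand side by at most $C\sqrt\delta M$.

On $\mathcal L(J)$, the number $g_e=p_e^\circ-h_e$ has the sign of $p_e^\circ$ and modulus at least $t_e/2$. The number $p_e^\circ-\hat p_e$ is zero or has that same sign, and its modulus is at most $2t_e$. Therefore $g_e(p_e^\circ-\hat p_e)\ge(p_e^\circ-\hat p_e)^2/4$. It follows that
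$$\|1_{\mathcal L(J)}(p-p^\circ)\|\le C\delta^{1/4}\sqrt M.$$
Finally, $\langle z,g\rangle=0$, so
$$|\langle z,1_{\mathcal L(J)}(p^\circ-h)\rangle|=|\langle1_{\partial J}z,g\rangle|\le C\sqrt\delta M.$$
The last two estimates give the claim. ■

We combine the lemma with the following form of Kirchhoff's voltage law. Let $J$ and $J'$ be disjoint, and let $\mathcal L_0$ be the lines outside $\mathcal L(J)\cup\mathcal L(J')$. For $p,h,h'\in\mathcal P$ and a loop flow $z$, the identity $\langle z,p-h'\rangle=0$ reads
$$\langle z,1_{\mathcal L(J)}(h'-h)\rangle=\langle z,1_{\mathcal L(J)}(p-h)\rangle+\langle z,1_{\mathcal L(J')}(p-h')\rangle+\langle z,1_{\mathcal L_0}(p-h')\rangle.\tag{6}$$

### D. Necessity

*Proof of Theorem 5.1(2):* Put $\epsilon=\eta^8/C_1$, $R=C_2\eta^{-8}(r+1)\log n$ and $k=\nu(R,\eta)$. We may assume $k\ge1$. Take $A,A'$ attaining $k$, and orthonormal flows $w_1,\dots,w_k$ supported on $A'$ such that $\|1_A\Pi w\|\ge\eta\|w\|$ on their span.

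*(a) Drifts.* For $\gamma\in\{\pm1\}^k$, let $w^\gamma=k^{-1/2}\sum_j\gamma_jw_j$ and $h^\gamma=\Pi w^\gamma$. Define $v\ge0$ by $v_e^2=k^{-1}\sum_j(\Pi w_j)_e^2$, so that $\|v\|\le1$. By Hoeffding's inequality and a union bound, at least half of the vectors $\gamma$ satisfy
$$|h^\gamma|\le\sqrt{2\ln(4m)}\;v.$$
Among these, choose a set $\Gamma$ with pairwise Hamming distances at least $k/4$, greedily and starting from a pair $\pm\gamma$. A Hamming ball of radius $k/4$ contains at most a fraction $\exp(-k/8)$ of all sign vectors. Hence
$$|\Gamma|\ge\max\{2,\exp(k/8)/2\}\ge\exp(k/16).$$

*(b) Patterns.* Fix $\gamma\in\Gamma$ and put $\omega_e=|h_e^\gamma|+m^{-1/2}$. Choose $\xi_i\in[0,6\sum_{e\ni i}\omega_e]$, one region at a time, so that $|\xi_i-\xi_j|\ge3\omega_e$ on every line $e=(ij)$. This is possible because the excluded open intervals have total length at most that of the closed interval.

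Then $p^\gamma=YB^\top\xi+h^\gamma$ satisfies $|p^\gamma|\ge2\omega$, so it is a pattern with drift $h^\gamma$. Moreover, $|p_e^\gamma|$ is at most $C$ times the sum of $\omega$ over the lines that meet $e$. Hence $\|p^\gamma\|\le C$. By (a), there is also a common bound $|p^\gamma|\le\bar t$ for all $\gamma\in\Gamma$, with $\|\bar t\|^2\le C\log n$.

*(c) A separating layer.* For $1\le j\le R/(2r+2)$, let layer $j$ consist of the regions whose distance from $A$ lies strictly between $(j-1)(2r+2)$ and $j(2r+2)$. No line touches two layers. If $C_2$ is large compared with $C_1$, the set $\mathcal L_0$ of lines touching one of the layers therefore satisfies $\|1_{\mathcal L_0}\bar t\|^2\le\epsilon$.

Let $J$ and $J'$ be the regions before and beyond this layer. They are at distance at least $2r+2$, with $A\subseteq\mathcal L(J)$ and $A'\subseteq\mathcal L(J')$.

For $\gamma,\gamma'\in\Gamma$, define an instance $I(\gamma,\gamma')$ of type (5):

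- The limits are $|p^\gamma|$ on $\mathcal L(J)$, $|p^{\gamma'}|$ on $\mathcal L(J')$, and $\bar t$ on $\mathcal L_0$.
- The targets are $Bp^\gamma$ on $J$, $Bp^{\gamma'}$ on $J'$, and zero in the layer.

These instances admit a common $E$ with $4\le E\le C$. In $I(\gamma,\gamma)$ the flow $p^\gamma$ is feasible, so $W^*\ge-\Delta\epsilon$. The output for this instance thus satisfies
$$\sum_i(x_i-a_i)^2\le C\epsilon.\tag{7}$$

*(d) Indistinguishable instances.* Split the regions into those within distance $r$ of $J$ and the rest. The data of the layer are fixed. Given the announcements, the first group therefore depends only on $\gamma$, and the second only on $\gamma'$.

For each poll, record the sums submitted by the two groups, modulo $2^l$. There are at most $4^b$ records. Suppose that $4^b<|\Gamma|$. Then $I(\gamma,\gamma)$ and $I(\gamma',\gamma')$ have the same record for some $\gamma\ne\gamma'$. By induction over the polls, so does $I(\gamma,\gamma')$. In this instance, $J$ acts as in $I(\gamma,\gamma)$ and $J'$ acts as in $I(\gamma',\gamma')$.

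Let $p$ be a witness for its output. By (7), Lemma 5.2 applies on both $J$ and $J'$, with $M=E$ and $\delta=C\epsilon$. Put $w=w^\gamma-w^{\gamma'}$, so that $1\le\|w\|\le2$, and take the loop flow $z=\Pi w-w$. Then $\|z\|^2\le M$. Outside $A'$ we have $z=h^\gamma-h^{\gamma'}$, and in particular $|z|\le\bar t$ on $\mathcal L_0$.

Now apply (6) with $h=h^\gamma$ and $h'=h^{\gamma'}$. The left-hand side has modulus $\|1_{\mathcal L(J)}\Pi w\|^2\ge\eta^2$. The first two terms on the right have modulus at most $C\epsilon^{1/4}$ by the lemma, and the third has modulus at most $C\epsilon$. For large $C_1$ this is a contradiction. Hence $4^b\ge\exp(k/16)$, which gives $b\ge k/23$. ■

## VI. SQUARE GRIDS

### A. An operator who knows everything

Consider the $N\times N$ grid, with $n=N^2$, $y_e=t_e=1$, $E=m$ and $S=16m$. The utilities have the form (5), so only the targets are private.

An *advised $(r,b)$-scheme* has an operator who sees all the data and a shared random seed, and who announces $b$ bits. Each region then selects $x_i$ from the announcement, the seed and the data within distance $r$. Every $(r,b)$-scheme is of this kind.

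**Theorem 6.1:** There are absolute constants $\epsilon_0,C>0$ with the following property. If an advised $(r,b)$-scheme returns an $\epsilon_0$-solution of each such grid instance with probability at least $2/3$, then
$$(r+1)^2(b+1)\ge n/C.$$

*Proof:* We choose small absolute constants $\delta\ge\beta\ge\epsilon_0$, in this order. Constants denoted by $C$ within the proof do not depend on them.

Let $R=4\lceil(r+1)/\epsilon_0\rceil$. Place $k=\lfloor N/(4R)\rfloor^2$ centers $o$ at the points $(2R,2R)+4R(j,l)$, with $0\le j,l<\sqrt k$. If $k<1/\beta$, then $N=O(r+1)$ and we are done. Otherwise, $n\le64kR^2$.

*(a) Instances.* The *cell* of $o$ is the set of regions $v$ with $|v-o|_\infty\le R$. Its upper half $J_o$ and lower half $J_o'$ are given by $v_2-o_2>r$ and $v_2-o_2<-r$. For $\gamma\in\{\pm1\}^k$, define
$$\psi^\gamma_v=\tfrac12\sum_o\gamma_o\,(R-|v-o|_\infty)_+,\qquad h^\gamma=B^\top\psi^\gamma.$$
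Let $\phi_v$ be the integer in $(\psi_v^\gamma-1,\psi_v^\gamma+1]$ with the parity of $v_1+v_2$, and put $p^\gamma=B^\top\phi$. Each $p_e^\gamma$ is odd and has modulus below $5/2$, so $|p_e^\gamma|=1$. Thus $p^\gamma$ is a pattern with drift $h^\gamma$ and $\xi=\phi-\psi^\gamma$. Let $p^0$ be obtained in the same way from $\psi=0$.

The instance $I(\gamma,\gamma')$ has targets $Bp^\gamma$ on the upper halves, $Bp^{\gamma'}$ on the lower halves, and $Bp^0$ elsewhere. Draw $\gamma$ uniformly, and independently draw a uniform set $\mathcal D$ of $d=\lceil\beta k\rceil$ cells. Obtain $\gamma'$ by reversing the signs on $\mathcal D$.

The feasible flow $p^\gamma$ meets all targets except in the middle strips of the cells and in the lower halves of $\mathcal D$. Every $\epsilon_0$-solution therefore satisfies $\sum_i(x_i-a_i)^2\le C\beta kR^2$. Call a half *curtailed* if its contribution to this sum exceeds $\delta R^2$. An $\epsilon_0$-solution has at most $C\beta k/\delta$ curtailed halves.

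*(b) At least half of the cells of $\mathcal D$ have a curtailed half.* Let $p$ be a witness. Call a cell *exceptional* if $\sum c_i|x_i-(Bp)_i|$ over its regions, or the squared overload of the lines touching it, exceeds $\delta R^2$. There are at most $C\epsilon_0k/\delta\le d/2$ exceptional cells.

Suppose that $o\in\mathcal D$ is not exceptional and has no curtailed half. Since $|\partial J_o|,|\partial J_o'|\le CR$ and $R\ge4/\epsilon_0$, Lemma 5.2 applies to both halves with $M=CR^2$.

Use coordinates centered at $o$. Let $z$ be the sum of the unit clockwise flows around the squares
$$|v-(R/2,0)|_\infty=j,\qquad R/4\le j<R/2.$$
These squares are disjoint, so $|z|\le1$ and $\|z\|^2\le R^2$. Square $j$ enters $J_o$ at $(R/2-j,r+1)$, where $|v|_\infty\le R/4$. It leaves at $(R/2+j,r+1)$, where $|v|_\infty\ge3R/4$. On the cell, $\psi^\gamma-\psi^{\gamma'}=\pm(R-|v|_\infty)$. Summing over the $R/4$ squares gives
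$$|\langle z,1_{\mathcal L(J_o)}(h^{\gamma'}-h^\gamma)\rangle|\ge R^2/8.$$
At most $\epsilon_0R^2$ lines of the squares lie outside $\mathcal L(J_o)\cup\mathcal L(J_o')$. The last term of (6) thus has modulus at most $C\delta R^2$, and (6) yields $R^2/8\le C\delta^{1/4}R^2$. This is false for small $\delta$, which proves (b).

*(c) Counting announcements.* On success, either the curtailed upper halves or the curtailed lower halves lie in at least $d/4$ cells of $\mathcal D$.

Fix a seed and an announcement. The set of curtailed upper halves is then a function of $\gamma$ alone, and $\gamma$ is independent of $\mathcal D$. If this set has at most $C\beta k/\delta$ elements, it meets at least $d/4$ cells of $\mathcal D$ with probability at most
$$2^d(C\beta/\delta)^{d/4}\le8^{-d},$$
provided $\beta$ is small. The same holds for the lower halves, since $\gamma'$ is also independent of $\mathcal D$. A union bound over the announcements, averaged over the seed, gives $2/3\le2^{b+1}8^{-d}$. Hence $b\ge d\ge\beta n/(64R^2)$, and the claim follows from $R=O(r+1)$. ■

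### B. Messages vs meters

**Corollary 6.1:** Fix $0<\epsilon\le\epsilon_0$. For the grid instances above, the following hold.

1. Message rounds alone need $\Omega(\sqrt n)$ rounds to reach an $\epsilon$-solution.
2. For every integer $1\le R\le N$, an $(r,b)$-scheme reaches one with $r=O(R\log n)$ and $b=O(nR^{-2}\log n)$. Thus Theorem 6.1 is tight up to a factor $O(\log^3n)$.
3. The mechanism (M1)–(M3) reaches one in $\lceil9/\epsilon\rceil$ rounds.
4. With exact meters, a metered scheme reaches one in $O(\log^4n)$ rounds without ever exceeding a line limit.

*Proof:* Parts (1) and (3) follow from Theorems 6.1 and 4.1.

For (2), the eigenvalues of $L$ are
$$4\sin^2\frac{\pi j}{2N}+4\sin^2\frac{\pi l}{2N}\ge\frac{4(j^2+l^2)}{n},\qquad0\le j,l<N.$$
For fixed $\eta$, Proposition 5.1 gives $\nu(R,\eta)=O(n/R^2)$, and Theorem 5.1(1) applies.

For (4), we use the following fact [20] (see also [21, Example 1.3]). On a square torus with $O(n)$ nodes, the unit electrical flow between the ends of any line has $\ell_1$ norm $O(\log n)$. Reflect the grid in both directions to obtain the $2N\times2N$ torus. A unit electrical flow across a line of the grid lifts to a sum of four such flows on the torus, and its $\ell_1$ norm is multiplied by four. The columns of the symmetric matrix $\Pi$ therefore have $\ell_1$ norm $O(\log n)$. Theorem 4.2 applies with $\alpha=O(\log n)$ and accuracy parameter $\epsilon/6$. ■

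## VII. CONCLUSIONS AND FUTURE WORK

Under the DC approximation, the obstacle to decomposing optimal power flow is loop flow that travels farther than the regions' messages. On networks of bounded geometry, the loop rank measures the central information that deterministic schemes need to overcome it, up to logarithmic factors and a polynomial change of accuracy. The same loop flow is visible on every tie-line meter. Charging for it leads bilateral trade toward the social optimum at a rate that does not depend on the network.

Several questions remain open. We proved the lower bound against randomization and a fully informed operator only for square grids. The speed of the scheme that never overloads a line depends on $\alpha$, and we do not know whether polylogarithmically many finite-precision metered rounds suffice for this on all networks. Finally, our regions follow the prescribed rules and our lines are lossless. Strategic manipulation of the tolls and the AC equations both require further analysis.
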